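# Greedoid-Based Adaptive Questioning: A Sharp Fibonacci Bound, Attained within 1+ε in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A lexicographic respondent's consideration and rank data may leave many aspect orders possible. We determine how many further paired comparisons are needed, in the worst case, to identify the true order. We assume that aspects are binary with known orientation, that the existing data are error-free, and that any two profiles may be displayed.

Suppose that $V$ orders remain and that new answers are truthful. Then $q$ questions suffice whenever $V$ is less than the Fibonacci number $F_{q+3}$, and this threshold is sharp for every $q$. In particular, $\log_\varphi V\approx 1.44\log_2 V$ questions suffice, where $\varphi$ is the golden ratio. We also obtain the sharp worst-case bound when at most $k$ new answers are wrong.

The exact strategy counts orders, and we show that even $\log V$ is NP-hard to approximate within any constant factor. Nevertheless, for every fixed $\varepsilon>0$, a deterministic polynomial-time strategy identifies a truthful respondent's order with at most $(1+\varepsilon)\log_\varphi V$ questions.

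**Keywords:** Lexicography, Adaptive conjoint analysis, Greedoids, Antimatroids, Sorting under partial information

## 1. Completing a Lexicographic Interview

A shopper looks at a page of SmartPhones, marks a few that she would consider, and ranks them. Suppose that she is lexicographic and that 1,000 aspect orders explain what she did. These orders may disagree about products she has not seen, so the interviewer would like to show her a few more pairs. Ten questions would be enough if each could halve the candidates. Such questions need not exist, however, and what can be learned from a pair depends on everything she has already said. We show that fourteen questions always suffice, whatever the number of aspects, and that some data sets with at most 1,000 candidates require all fourteen.

Yee, Dahan, Hauser and Orlin (2005) showed that the aspect orders consistent with such data form a greedoid language. They used this structure to estimate an order from a fixed set of responses, and they observed that adaptive questioning methods generally presume a linear model. We use the same structure to choose the questions.

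There are two main results. Both concern an exactly lexicographic respondent to whom any two binary profiles may be shown. Theorem 1 gives the exact worst-case number of questions as a function of the number $V$ of remaining orders. Its strategy uses a recursion over subsets of aspects and therefore takes exponential time in general. Theorem 2 comes within a factor $1+\varepsilon$ of the resulting bound $\log_\varphi V$ in polynomial time, although no polynomial-time algorithm can estimate the optimal length of the interview within a constant factor unless P = NP.

Section 2 reviews earlier work and Section 3 defines the task. Section 4 constructs informative questions, and Section 5 removes the need to count complete orders. Proofs are in the appendix.

## 2. Brief Review of Questioning Under Partial Information

### Lexicographic Inference

Schmitt and Martignon (2006) study the complexity of fitting a lexicographic order to given comparisons. Dombi, Imreh and Vincze (2007) study learning such an order from scratch. We start from arbitrary consistent data.

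The resulting greedoids are *antimatroids*, and every antimatroid arises in this way. Merchant and Riggle (2016) proved this for an equivalent model in linguistics. Our results therefore apply to every antimatroid and, in particular, to the linear extensions of every partially ordered set (poset).

### Balanced Comparisons

The sorting literature asks questions of the form "does element $x$ precede element $y$?" Fredman (1976) showed that $\log_2V+2N$ such questions identify one of any $V$ orders of $N$ elements. He also showed that the term linear in $N$ cannot be removed for arbitrary sets of orders.

For posets, Kahn and Saks (1984) proved that some comparison splits the linear extensions in a bounded ratio. Recent work on the associated 1/3–2/3 problem includes Aires et al. (2026) and arXiv:2612.27594. Linial (1984) obtained the sharp golden-ratio sorting bound for posets of width two. Peczarski's (2006) gold partition conjecture would give that bound for all posets, and Gupta (2026) verifies the conjecture through fourteen elements. Eppstein (2014) conjectured the 1/3–2/3 property for antimatroids and proved it for several classes.

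### Efficient Algorithms

For posets, Kahn and Kim (1995) achieved $O(\log V)$ comparisons in polynomial time, and Cardinal et al. (2013) achieved $(1+\varepsilon)\log_2V+O_\varepsilon(N)$. Haeupler et al. (2025) and van der Hoog, Rotenberg and Rutschmann (2025) gave much faster algorithms. Their analyses use the intervals during which elements wait to be selected. The closest work to ours is Berendsohn (2025), who sorts any antimatroid efficiently with $O(\log V)$ comparisons. That work does not determine the optimal constant.

Our questions are those of conjoint analysis. A comparison of two profiles reveals which of two *sets* contains the earlier aspect. This is more general than a comparison of two elements, so our theorems do not decide the conjectures about single elements. In return, we obtain the exact worst case for all antimatroids.

We borrow several ideas. Moving an available element earlier, and the Fibonacci example, come from Linial; Eppstein uses the same move. Plans of two consecutive questions appear in Linial's and Peczarski's work. Layers and bottlenecks come from Berendsohn, and waiting intervals from the papers just cited. Our weights are in the spirit of universal coding (Shtarkov 1987).

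## 3. The Respondent's Task

Let $E$ be a set of $N$ binary aspects, each oriented so that its presence is preferred. A profile is a subset of $E$. The respondent has a fixed order of the aspects. She prefers $P$ to $P'$ when the first aspect on which they differ belongs to $P$.

The data $X$ are a list of such preferences. Consideration sets, choices and rankings all supply lists of this kind. We record "$P$ is preferred to $P'$" as the pair $(A,B)=(P\setminus P',P'\setminus P)$. The true order agrees with every pair in $X$.

For disjoint sets $A$ and $B$, the question "$A$ versus $B$" displays these two profiles. The answer tells us which one contains the first aspect of $A\cup B$. If either set is empty, the answer is known and the question is skipped.

### Availability and Consistency

An aspect $x\notin S$ is *available at* $S$ if every recorded pair $(A,B)$ with $x\in B$ has $A\cap S\neq\emptyset$. A *word* is a sequence of distinct aspects. It violates no recorded preference exactly when each of its aspects is available at the set of its predecessors. We then call the word *consistent* and its set of aspects *feasible*. We use two facts.

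**(G1)** An aspect available at $S$ is available at every superset of $S$ that omits it.

**(G2)** If $T$ is feasible and $T\not\subseteq S$, then some aspect of $T\setminus S$ is available at $S$.

The first is immediate. For the second, take the first aspect outside $S$ in a consistent ordering of $T$, and apply (G1). By (G2), a consistent word inside a feasible set extends to a consistent ordering of that set. The number $f(T)$ of consistent orderings of $T$ satisfies

$$f(\emptyset)=1,\qquad f(T)=\sum_{x\in T:\ x\text{ available at }T\setminus\{x\}} f(T\setminus\{x\}).\tag{1}$$

Let $V=f(E)$. Let $Q(X)$ be the smallest worst-case number of adaptive questions that identifies a truthful respondent's order. Clearly $Q(X)\ge\log_2V$. We write $\log$ for $\log_2$, and we set $F_1=F_2=1$ and $\varphi=(1+\sqrt5)/2$.

## 4. Finding Informative Questions with Greedoid Languages

### Runs and Weights

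We solve a more general search problem, because Section 5 will identify the order one piece at a time.

Let $\mathcal D$ be a family of subsets of $E$ that is closed under taking subsets, contains $\emptyset$, and omits $E$. A *run* is a consistent word whose set lies outside $\mathcal D$, while the sets of all its proper prefixes lie in $\mathcal D$. Exactly one run is a prefix of the true order.

Give each run a positive weight $\omega$ that depends only on its set of aspects. A run *decides* the question $A$ versus $B$ if it contains an aspect of $A\cup B$.

Let $M$ be the total weight, and fix thresholds $\alpha\ge0$ and $0\le\beta<M$. A set of runs is *heavy* if its weight exceeds $\beta$, and *light* if its weight is at most $\alpha$.

> **Proposition 1.** *Suppose that the complement of every heavy set is light. Then one of the following plans exists.*
>
> *(a) One question divides the runs into two classes, neither of them heavy.*
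>
> *(b) At most two adaptive questions divide the runs into three light classes.*
>
> *(c) At most two adaptive questions divide the runs into two light classes and a single run.*
>
> *Classes may be empty. Each question is decided by every run for which it is asked. The plan can be found in time polynomial in the input size, the number of feasible sets in $\mathcal D$, and the length of the weights.*

For $Z\in\mathcal D$, let $H(Z,x)$ be the set of runs whose first aspect outside $Z$ is $x$. Algorithm 1 follows the heavy choice for as long as there is one. The appendix specifies the plans that it returns.

**Algorithm 1.** (for choosing the next one or two questions)

```
Begin
    Z = ∅; t = 0;
    while Z is in D do
        if no set H(Z, x) is heavy, then
            return a plan of type (a) or (b) about the
            first aspect outside Z;
        else t = t + 1; z_t = an x with H(Z, x) heavy; add z_t to Z;
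    end
    if some z_j with j < t is available at {z_1, ..., z_τ}
    for some τ ≤ j − 2, then
        return a plan of type (b) that locates z_j;
    else return a plan of type (c) that tests the run z_1 ... z_t;
end
```

> **Corollary 1.** *Repeated use of Algorithm 1 identifies the true run $u$ with at most $\log_\varphi(M/\omega(u))+2$ truthful answers.*

> **Corollary 2.** *If $V\ge2$, then some comparison of two profiles has each answer given by between one third and two thirds of the consistent complete orders.*

### The Exact Worst Case

> **Theorem 1.** *If $V<F_{q+3}$, then $Q(X)\le q$. The questions can be computed in time polynomial in the input size and the number of feasible sets, which is at most $2^N$.*
>
> *For every $q\ge0$, some data set has $V=F_{q+2}$ and $Q(X)=q$. Thus the largest value of $Q$ over data sets with at most $V$ orders is*
> $$\max\{q:F_{q+2}\le V\}\ \le\ \log_\varphi V.$$

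The extremal example is the *ladder*. It has aspects $1,\dots,q+1$, and the data say that $i$ precedes $j$ whenever $j\ge i+2$. The same example is extremal when the respondent can make mistakes.

> **Proposition 2.** *Suppose that $X$ is correct but that up to $k$ of the new answers may be wrong. If $q\ge1$ and $V<F_{q+3}$, then $(k+1)q+k$ questions suffice. The ladder with $V=F_{q+2}$ requires this many.*

## 5. Questioning Without Counting Complete Orders

Theorem 1 uses exact counts. Efficient approximate counting cannot replace them.

> **Proposition 3.** *Unless P = NP, neither $\log V$ nor $Q(X)$ can be approximated within any constant factor in polynomial time.*

Nevertheless, the leading constant of Theorem 1 can be approached efficiently.

> **Theorem 2.** *For every fixed $\varepsilon>0$, a deterministic strategy running in time polynomial in $N$ and $|X|$ identifies a truthful respondent's order with at most $(1+\varepsilon)\log_\varphi V$ questions.*

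The strategy learns the order from left to right, in blocks. It counts orderings only within a block. The difficulty is that it does not know which aspects will make up the next block. We must pay for that uncertainty using orders that exist but are never enumerated.

### Waiting Aspects Create Many Orders

Cut a consistent complete order into nonempty blocks of lengths $L_1,\dots,L_J$. Let $S_j$ be the set of aspects in the first $j$ blocks, with $S_0=\emptyset$. Let $f_j$ count the consistent orderings of block $j$ after $S_{j-1}$.

If $x$ lies in block $d(x)$, let $W_x$ be the total length of the blocks $j<d(x)$ for which $x$ is available at $S_{j-1}$.

> **Proposition 4.** *For every set $R$ of aspects with $W_x>0$,*
> $$V\ \ge\ 8^{-|R|}\prod_j f_j\prod_{x\in R}\frac{W_x}{L_{d(x)}}.$$

The freedom within blocks and the freedom to move between blocks therefore multiply. The loss depends only on how many aspects are moved, and not on $N$.

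### Blocks and Their Weights

The first *layer* consists of the aspects available at $\emptyset$. Each later layer consists of those available at the union of the previous layers. By (G2), the layers partition $E$. An aspect alone in its layer is a *bottleneck*, and all other aspects are *loose*.

By (G1), in any consistent word the first aspect outside the first $i-1$ layers belongs to layer $i$. Hence the bottlenecks always occur in one fixed order. Each layer can be permuted freely, and $m!\ge2^{m/2}$ for $m\ge2$. The number $n$ of loose aspects therefore satisfies

$$n\le2\log V.\tag{2}$$

Fix a rational $\gamma\in(0,1/2]$ and a positive integer $\ell$. Each block ends with its $\ell$th loose aspect, or with the last loose aspect if fewer remain. It may contain any number of bottlenecks.

Suppose that the blocks found so far have union $S$. Call a loose aspect *old* if it is available at $S$, and let $O$ be the set of old aspects. The *age* $a_x$ of $x\in O$ is the total length of the earlier blocks at whose start $x$ was available. Put

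$$h_x(L)=\min(1,L/a_x),\qquad K(L)=\sum_{x\in O}h_x(L),$$

with $h_x(L)=1$ when $a_x=0$.

Consider a candidate next block with set $T$ and length $L$. Let $f_S(T)$ count the consistent orderings of $T$ after $S$. Let $b(T)$ count the loose aspects available at $S\cup T$ but not at $S$. Give the candidate the weight

$$\omega(T)=f_S(T)^{-1-\gamma}\;\gamma^{\,b(T)}\;2^{-3\gamma K(L)}\prod_{x\in O\cap T}\gamma h_x(L).\tag{3}$$

The first factor accounts for the order within the block. The second penalizes aspects newly left waiting. The remaining factors account for the choice of old aspects.

> **Proposition 5.** *The total weight of all candidate blocks, counted as words, is at most $12\gamma^{-2}4^{\gamma\ell}$.*

This bound does not depend on $N$, even though a block may be very long.

**Algorithm 2.** (for identifying the order in polynomial time)

```
Begin
    compute the layers; S = ∅;
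    while some loose aspect lies outside S do
        r = min(ℓ, number of loose aspects outside S);
        D = the subsets of E\S with fewer than r loose aspects;
        weight the runs that continue from S by (3);
        identify the true run by Corollary 1;
        append this run to the order and add its aspects to S;
    end
    append the remaining bottlenecks in their fixed order;
end
```

Each pass works with the original data, after dropping the pairs already settled by $S$. Its weights stay fixed during the pass. The proof of Theorem 2 chooses $\gamma$ and $\ell$ as functions of $\varepsilon$, and it uses Theorem 1 directly when $n$ is bounded.

### A Simpler Rule

The exponent in the running time of Algorithm 2 grows quickly as $\varepsilon$ decreases. When an additive term linear in $N$ is acceptable, one can instead identify one aspect at a time.

> **Proposition 6.** *For $0<\varepsilon\le1$, a polynomial-time strategy that performs no counting identifies a truthful respondent's order with $(1+\varepsilon)\log_2V+O(N/\varepsilon)$ questions.*

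## 6. Managerial Implications

Under the model, the number of remaining orders is a reliable measure of the remaining work. The optimal interview has worst-case length between $\log_2V$ and $1.441\log_2V$, however the earlier data were collected. For studies with about sixteen aspects, recursion (1) has at most 65,536 states, so the interviewer can compute a guaranteed question budget after the consideration task.

If orientations are unknown, $N$ preliminary questions determine them: compare each one-aspect profile with the empty profile. The results then apply to the recoded aspects.

The guarantees do not cover a fixed catalog of profiles, restrictions imposed by multi-level features, or errors in the initial data. We have not tested the strategies with respondents.

## 7. Summary, Conclusions, and Future Research

For lexicographic respondents with oriented binary aspects, correct initial data, and unrestricted profile comparisons:

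- The Fibonacci numbers give the exact worst-case number of further questions.
- Simple repetition is worst-case optimal against a bounded number of wrong new answers.
- The optimal number of questions is NP-hard to approximate within any constant factor.
- For truthful answers and fixed $\varepsilon$, a polynomial-time strategy asks at most $(1+\varepsilon)\log_\varphi V$ questions.

### Future Directions

We have not shown that the exact Fibonacci bound can be met in polynomial time. Nor have we found the sharp constant when orientations are unknown, or when each question offers more than two profiles.

## Appendix: Proofs of the Formal Results

### Proposition 1 (existence of a plan)

**Proof.** Fix $Z\in\mathcal D$. Every run contains an aspect outside $Z$, because $\mathcal D$ is closed under subsets. For $A\subseteq E\setminus Z$, put $H(Z,A)=\bigcup_{x\in A}H(Z,x)$. Every run decides the question $A$ versus $E\setminus(Z\cup A)$, and this question tests membership in $H(Z,A)$.

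*Step 1: no heavy choice.* Suppose that no $H(Z,x)$ is heavy. Starting from $A=\emptyset$, add the aspects outside $Z$ one at a time. Stop when $H(Z,A)$ is not heavy but $H(Z,A\cup\{x\})$ is heavy. This happens because $M>\beta$.

If the complement of $H(Z,A)$ is not heavy, then testing $H(Z,A)$ gives plan (a). The same holds for $H(Z,x)$. Otherwise both sets are light. The complement of their union is also light, since the union is heavy. Testing $H(Z,A)$ and then, if needed, $H(Z,x)$ gives plan (b).

*Step 2: the heavy sequence.* Suppose that Step 1 never applies. Algorithm 1 then produces $z_1,\dots,z_t$. With $Z_i=\{z_1,\dots,z_i\}$, we have $Z_{t-1}\in\mathcal D$ and $Z_t\notin\mathcal D$, and each

$$H_i=H(Z_{i-1},z_i)$$

is heavy. Each $H_i$ is nonempty, so $z_i$ is available at $Z_{i-1}$ by (G1). In every run of $H_i$, the aspect $z_i$ occurs, and it occurs before any $z_j$ with $j>i$.

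*Step 3: some aspect can move earlier.* Suppose that $y=z_j$ is available at $Z_\tau$, where $\tau+2\le j\le t-1$. Choose such a pair with $\tau$ minimal. By minimality, any consistent word inside $Z_{t-1}$ agrees with $z_1\cdots z_\tau$ in its first $\tau$ positions, as far as it goes.

Consider a run in $H_j$. Its prefix through $y$ lies in $Z_j\subseteq Z_{t-1}$. Thus $y$ is not the last aspect of the run, the run begins with $z_1\cdots z_\tau$, and the position $p$ of $y$ satisfies $\tau+1\le p\le j$.

If $p\ge\tau+2$, exchange $y$ with its predecessor. The new word is consistent by (G1). Its set and its last aspect are unchanged, so it is a run of the same weight, and it still belongs to $H_j$. The exchange is injective. Hence, if $\mu_p$ is the weight of the runs in $H_j$ with $y$ in position $p$,

$$\mu_{\tau+1}\ge\mu_{\tau+2}\ge\cdots\ge\mu_j.$$

Let $\mu=\sum_p\mu_p$. When $y$ is in position $p$, exactly $j-p$ of the aspects $z_{\tau+1},\dots,z_{j-1}$ fail to precede it. Both $\mu_p$ and $j-p$ are nonincreasing in $p$, so Chebyshev's sum inequality gives

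$$\sum_p\mu_p(j-p)\ge\mu\,\frac{j-\tau-1}{2}.$$

There are $j-\tau-1$ such aspects. Therefore, for some $i$ with $\tau<i<j$, the set

$$G=\{u\in H_j: z_i\text{ does not precede }y\text{ in }u\}$$

has weight at least $\mu/2$.

The set $G$ is disjoint from the heavy set $H_i$, so it is light. The set $H_j\setminus G$ weighs no more than $G$, so it is light too. The complement of $H_j$ is also light. First test $H_j$ and, on a positive answer, ask $\{y\}$ versus $\{z_i\}$. Every run in $H_j$ contains $y$ and so decides the second question. This is plan (b).

*Step 4: no aspect can move earlier.* If Step 3 does not apply, every consistent word inside $Z_{t-1}$ is a prefix of $z_1\cdots z_{t-1}$. Test $H_t$, whose complement is light.

If $t=1$, then $H_t$ is the single run $z_1$. If $t\ge2$, follow a positive answer by asking $\{z_t\}$ versus $\{z_{t-1}\}$. The runs of $H_t$ in which $z_{t-1}$ does not precede $z_t$ lie outside $H_{t-1}$, so they form a light set. Any other run of $H_t$ begins with $z_1\cdots z_t$, and so equals that word. This is plan (c).

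*Computation.* Each class above is the set of runs for the data enlarged by at most two answers. Its weight is obtained from (1), applied to the feasible sets in $\mathcal D$ and their one-aspect extensions. Only polynomially many classes are examined. ∎

### Corollary 1 (weighted search)

**Proof.** If the current total weight is $M'$, take $\beta=M'/\varphi$ and $\alpha=M'/\varphi^2$. These satisfy the hypothesis of Proposition 1 because $\alpha+\beta=M'$.

Carry out the plan and add its answers to the data. Since the questions are decided by the runs, the new runs are exactly the class selected by the answers. Their weights still depend only on their sets, so we can repeat.

Plan (a) uses one question and divides the weight by at least $\varphi$. Plans (b) and (c) use at most two questions. They either divide the weight by at least $\varphi^2$ or finish the search. The weight never falls below $\omega(u)$, which gives the bound. ∎

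### Corollary 2 (a balanced comparison)

**Proof.** Two distinct orders are separated by comparing the two aspects at the first position where they differ. This settles $V=2$ and $V=3$.

For $V\ge4$, let $\mathcal D$ consist of all proper subsets of $E$, and use unit weights. The runs are then the complete orders. Take $\beta=2V/3$, and let $\alpha\ge1$ be the largest integer below $V/3$. Plans (b) and (c) would imply $V\le3\alpha<V$. Hence plan (a) exists. ∎

### Theorem 1 (the Fibonacci bound)

**Proof.** We use induction on $q$. If $q=0$, there is only one order. If $q=1$, there are at most two, and one question separates them.

Let $q\ge2$. By induction we may assume $F_{q+2}\le V<F_{q+3}$. Apply Proposition 1 to the complete orders with unit weights and

$$\beta=F_{q+2}-1,\qquad\alpha=F_{q+1}-1\ge1.$$

The complement of a heavy set has size at most $F_{q+3}-1-F_{q+2}=\alpha$, as required.

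Plan (a) leaves fewer than $F_{q+2}$ orders, so $q-1$ further questions suffice. Plans (b) and (c) leave fewer than $F_{q+1}$ orders, so $q-2$ further questions suffice. The running time follows from Proposition 1.

The consistent orders of the ladder are obtained from $1,\dots,q+1$ by disjoint exchanges of neighbors. There are $F_{q+2}$ of them. The lower bound in Proposition 2, with $k=0$, shows that $q$ questions are needed. Finally, $F_{q+2}\ge\varphi^q$ by induction. ∎

### Proposition 2 (wrong answers)

**Proof.** Repeat each question of Theorem 1 until one answer has been given $k+1$ times. That answer is correct. The total is at most $(k+1)q$ correct answers and $k$ wrong ones.

For the lower bound, let $\iota$ be the order $1,\dots,q+1$. Let $\sigma_i$ be obtained from it by exchanging $i$ and $i+1$. The orders $\iota$ and $\sigma_i$ can answer a question differently only if $i$ is the smallest aspect on which the two profiles differ. Thus an answer given according to $\iota$ contradicts at most one $\sigma_i$.

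Call an order plausible while at most $k$ answers contradict it. Answer according to $\iota$ until exactly one $\sigma_i$ remains plausible and it has been contradicted $k$ times. The interviewer cannot finish before this point, and reaching it takes at least $(k+1)(q-1)+k$ questions.

Now answer according to $\sigma_i$. After $k$ more questions, both $\iota$ and $\sigma_i$ are still plausible. Hence at least $(k+1)(q-1)+2k+1=(k+1)q+k$ questions are required. ∎

### Proposition 3 (hardness of counting)

**Proof.** The PCP theorem (Arora et al. 1998) gives constants $0<b<a$ for which the following is NP-hard: distinguish $m$-vertex graphs with independence number $s\ge am$ from those with $s\le bm$.

Take a fixed power of the graph, joining two tuples if they are adjacent in some coordinate. This raises both $m$ and $s$ to that power. We may therefore assume that $a/b$ is as large a constant as we wish.

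Use one aspect for each vertex, together with aspects $t_1,\dots,t_L$, where $L=m^C$ for a constant $C$. Record that $\{t_i\}$ is preferred to $\{t_{i+1}\}$. For each edge $uv$, record that $\{u,v\}$ is preferred to $\{t_1\}$. An order is consistent exactly when the $t_i$ occur in sequence and the vertices after $t_1$ form an independent set. Consequently,

$$L^s\le V\le m!\,(m+1)L^s.$$

For the lower bound, place each vertex of a largest independent set in any of the $L$ gaps following $t_1$. For the upper bound, specify the order of the vertices, how many follow $t_1$, and the gap of each one that does.

In the first case, $\log V\ge Cam\log m$. In the second, $\log V\le(Cb+2)m\log m$. The ratio can be made any constant. The same conclusion holds for $Q(X)$, since $\log V\le Q(X)\le\log_\varphi V$. ∎

### Proposition 4 (moving aspects between blocks)

**Proof.** Call the aspects in $R$ *movers* and the others *stayers*. Let block $j$ contain $k_j$ movers and $s_j=L_j-k_j$ stayers.

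Let $f'_j$ count the orderings of these stayers in which each is available once $S_{j-1}$, the movers of block $j$, and the preceding stayers have been placed. By (G1), deleting the movers from a consistent ordering of block $j$ gives such an ordering. Thus

$$f_j\le f'_j\,L_j!/s_j!.$$

Assign each mover $x$ to a block $j<d(x)$ such that $x$ is available at $S_{j-1}$. Suppose that block $j$ receives $m_j$ movers. Choose one of its $f'_j$ orderings of stayers and insert the arriving movers in any positions.

Every resulting complete order is consistent. Indeed, aspects move only to earlier blocks, so the new block $j$ is preceded by all of $S_{j-1}$ and by all the original movers of block $j$. Now apply (G1).

For integers $v\ge0$ and $L\ge1$ we have $v!/L!\ge L^{v-L}$. The number of constructions for a given assignment is therefore

$$\prod_j f'_j\frac{(s_j+m_j)!}{s_j!}\ \ge\ \prod_j f_j\frac{(s_j+m_j)!}{L_j!}\ \ge\ \prod_j f_jL_j^{m_j-k_j}.$$

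Summing over assignments gives at least $\prod_jf_j\prod_{x\in R}(W_x/L_{d(x)})$ constructions.

It remains to bound how many constructions produce the same order. The order and the positions of the cuts between blocks determine the construction. The stayers divide the order into gaps, including a gap at each end. The gap containing each cut is fixed, since stayers keep their blocks.

A gap with $g$ movers and $r$ cuts allows one placement of its cuts if $g=0$, and at most $2^{g+r}$ placements otherwise. At most $|R|$ gaps contain movers, and their values of $g$ sum to $|R|$.

A gap with $r\ge1$ cuts encloses $r-1$ blocks without stayers. There are at most $|R|$ such blocks in all, because each originally contained a mover. Hence the values of $r$ over gaps with movers sum to at most $2|R|$. Each order thus arises at most $2^{3|R|}$ times. ∎

We record two consequences. In a given consistent complete order, let $w_x$ be the number of aspects placed while $x$ is available and still waiting. Write $I=\log V$. Applying Proposition 4 to blocks of length one gives, for every $C\subseteq E$ and every $\Delta>1$,

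$$\sum_{x\in C}\log\max(1,w_x)\le I+3|C|,\qquad
\bigl|\{x:w_x\ge8\Delta\}\bigr|\le\frac{I}{\log\Delta}.\tag{4}$$

### Proposition 5 (total weight)

**Proof.** A candidate block contains exactly $r\le\ell$ loose aspects and ends with one of them. Let $Y$ denote its set of loose aspects. We bound three sums.

*Step 1: fixed $Y$.* The candidates with loose set $Y$ have nested sets $T$, because bottlenecks occur in a fixed order. List these candidates by increasing length, and let the $i$th have set $T$.

By (G2), each of the first $i$ candidates extends to an ordering of $T$ by appending bottlenecks. These extensions are distinct, since cutting after the last loose aspect recovers the candidate. Therefore $f_S(T)\ge i$. It follows that

$$\sum_{\text{candidates with loose set }Y}f_S(T)^{-1-\gamma}\le\sum_{i\ge1}i^{-1-\gamma}\le\frac2\gamma.\tag{5}$$

*Step 2: fixed $O\cap Y$.* We reconstruct $Y$ by a sequence of decisions. Start from $U=\emptyset$ and repeat the following until $U$ contains $r$ loose aspects.

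- If an unexamined loose aspect is available at $S\cup U$, examine the one with the smallest index. Add it to $U$ if it belongs to $Y$, and reject it otherwise.
- If there is no such aspect, add the available bottleneck to $U$.

Let $T$ be the set of any candidate with loose set $Y$. We claim that the procedure is well defined and keeps $U\subseteq T$. Only the second rule needs checking. By (G2), some aspect of $T\setminus U$ is available. It cannot be loose, since it would have been examined and accepted. It is therefore a bottleneck, and at most one bottleneck is available at a feasible set. This proves the claim.

Let $b'(Y)$ count the rejected aspects outside $O$. Each is available at $S\cup T$ by (G1), and none is available at $S$. Hence $b'(Y)\le b(T)$.

Once $O\cap Y$ is fixed, the possible sets $Y$ are distinct leaves of a binary decision tree whose decisions concern aspects outside $O$. Assign probability $\gamma$ to rejection and $1-\gamma$ to acceptance. A leaf involves at most $\ell$ acceptances, so

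$$\sum_{Y\text{ with the given }O\cap Y}\gamma^{\,b'(Y)}\le(1-\gamma)^{-\ell}\le4^{\gamma\ell}.\tag{6}$$

*Step 3: the old aspects.* Group the candidates by the integer $\kappa=\lceil K(L)\rceil\ge0$. Let $\lambda$ be the largest length in a nonempty group. Within this group, $h_x(L)\le h_x(\lambda)$ and $K(L)\ge\kappa-1$. Also,

$$\sum_{O'\subseteq O}\prod_{x\in O'}\gamma h_x(\lambda)=\prod_{x\in O}\bigl(1+\gamma h_x(\lambda)\bigr)\le2^{2\gamma\kappa}.$$

Combining this with (3), (5) and (6), the group has weight at most

$$\frac2\gamma\,4^{\gamma\ell}\,2^{3\gamma-\gamma\kappa}.$$

Finally, $2^{3\gamma}<3$ and $\sum_{\kappa\ge0}2^{-\gamma\kappa}\le2/\gamma$. Summing over $\kappa$ proves the proposition. ∎

### Theorem 2 (the polynomial-time strategy)

**Proof.** We may assume $\varepsilon\le1$.

*Running time.* A pass of Algorithm 2 involves at most $(N+1)^{\ell+1}$ feasible sets. Each is specified by at most $\ell$ loose aspects and a number of bottlenecks. We replace each weight (3) by a power of two that is within a factor of two of it. This increases $\log(M/\omega)$ by at most 2.

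The rounded weights have polynomial length, and comparisons with multiples of $\varphi$ can be made exactly with integer arithmetic. Proposition 1 and Corollary 1 therefore give polynomial running time for fixed $\gamma$ and $\ell$.

*The weights of the true blocks.* Let the true blocks be $T_1,\dots,T_J$, where $J=\lceil n/\ell\rceil$. Let $L_j$, $f_j$, $b_j$, $K_j$ and $\omega_j$ be their values in (3). When applying Proposition 4, treat any trailing bottlenecks as one further block.

Let $C$ be the set of loose aspects that are old in at least one pass. Put $c=|C|$ and $g=\log(1/\gamma)\ge1$.

An aspect counted by $b_j$ becomes old for the first time in pass $j+1$. Hence

$$\sum_jb_j\le c.\tag{7}$$

Each $x\in C$ contributes to $K_j$ in consecutive passes, ending with pass $d(x)$. Its first and last contributions are each at most 1. In an intermediate pass with age $a>0$, it contributes

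$$\min(1,L_j/a)\le\log\frac{a+L_j}{a}.$$

These terms telescope to at most $\log\max(1,W_x)$. Since $W_x\le w_x$, inequality (4) gives

$$\sum_jK_j\le2c+\sum_{x\in C}\log\max(1,W_x)\le I+5c.\tag{8}$$

Each $x\in C$ appears in the final product of (3) exactly once, in pass $d(x)$, where its age is $W_x$. Apply Proposition 4 with $R=\{x\in C:W_x>L_{d(x)}\}$, and again with $R=\emptyset$. We obtain

$$\sum_j\log f_j+\sum_{x\in C}\log\max\Bigl(1,\frac{W_x}{L_{d(x)}}\Bigr)\le I+3c,
\qquad\sum_j\log f_j\le I.\tag{9}$$

Substituting (7)–(9) into (3) gives

$$\sum_j\log\frac1{\omega_j}\le(I+3c)+\gamma I+2gc+3\gamma(I+5c)\le(1+4\gamma)I+13gc.\tag{10}$$

*Few aspects are ever old.* Fix an integer $\Delta\ge2$. By (4), at most $I/\log\Delta$ aspects have $w_x\ge8\Delta$. Any other aspect that is available at the start of a pass must occupy one of the next $8\Delta$ positions. Together with (2), this gives

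$$c\le\frac{I}{\log\Delta}+8\Delta J,\qquad J\le\frac{2I}{\ell}+1.\tag{11}$$

*The number of questions.* By Proposition 5, the logarithm of the total weight in each pass is at most $4+2g+2\gamma\ell$. Let $q$ be the number of questions asked. Apply Corollary 1, allow for rounding, and use $\log\varphi<1$. With (10), this yields

$$q\log\varphi\le(1+4\gamma)I+13gc+(8+2g+2\gamma\ell)J.$$

Set $\Lambda=104g\Delta+2g+8$. Inequality (11) then gives

$$q\log\varphi\le\Bigl(1+8\gamma+\frac{13g}{\log\Delta}+\frac{2\Lambda}{\ell}\Bigr)I+\Lambda+2\gamma\ell.$$

Choose the constants in this order:

1. Take $\gamma\le\varepsilon/32$.
2. Take $\Delta$ with $13g/\log\Delta\le\varepsilon/4$.
3. Take $\ell\ge8\Lambda/\varepsilon$.

With $C_\varepsilon=\Lambda+2\gamma\ell$, which depends only on $\varepsilon$, we have

$$q\log\varphi\le(1+3\varepsilon/4)I+C_\varepsilon.$$

If $n\ge8C_\varepsilon/\varepsilon$, then (2) gives $C_\varepsilon\le\varepsilon I/4$. Hence $q\le(1+\varepsilon)\log_\varphi V$.

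Otherwise $n$ is bounded in terms of $\varepsilon$, and there are at most $2^n(N+1)$ feasible sets. In this case we use the strategy of Theorem 1. It runs in polynomial time and asks at most $\log_\varphi V$ questions. ∎

### Proposition 6 (the simpler rule)

**Proof.** Suppose that a prefix of the order is known. Give each available aspect the weight $(1+a)^{-1-\varepsilon}$, where $a$ is the number of positions for which it has waited. Let $M_t$ be the total weight at position $t$.

Form a Shannon prefix code for these weights, after rounding them within a constant factor. Each bit of the next aspect's codeword can be learned with one question. Among the candidates still possible, compare those whose bit is 0 with those whose bit is 1. If the next aspect is $x$, this takes at most

$$\log M_t+(1+\varepsilon)\log(1+w_x)+O(1)$$

questions.

Each aspect contributes at most $\sum_{i\ge1}i^{-1-\varepsilon}\le1+1/\varepsilon$ to $\sum_tM_t$. Thus

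$$\sum_t\log M_t\le\sum_tM_t\le N(1+1/\varepsilon).$$

By (4), $\sum_x\log(1+w_x)\le I+4N$. Summing over the $N$ positions proves the bound. ∎
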